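# Optimal Comparison-based Search in Finite Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user looks for one of $n$ objects in $\mathbb R^d$ by telling, for each displayed pair, which object is closer to the target. The answers follow a probit model, and the search ends when the target is displayed. Chumbalov, Maystre and Grossglauser proved that their algorithm GaussSearch converges if every point of $\mathbb R^d$ can be displayed. For a finite database, they guarantee only that it stops by the time the objects run out. We extend their theorem to finite databases and determine the query complexity of the problem. If the objects are equidistributed according to a continuous positive density $f$, the unmodified algorithm finds the target $x_t$ in order $n^{2/(d+2)}$ queries, from any Gaussian prior. We prove a lower bound for all adaptive algorithms that matches, as $n\to\infty$, up to a factor $1+O(d^{-1/2})$. At noise level $\sigma_\varepsilon$, the optimal cost is $(1+O(d^{-1/2}))\,\pi^2e\,d\,(nf(x_t)\sigma_\varepsilon^d)^{2/(d+2)}$ with any prescribed probability below one. A logarithmic warm start extends the result to bounded supports.

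## 1 Introduction

People often recognize an object that they cannot describe. Comparison-based search exploits this by showing two objects at a time and asking which one better resembles the target. Its cost is the number of pairs that the user inspects until the target appears.

Chumbalov et al. (2020) proposed a probit model for the answers, together with the algorithm GaussSearch. The algorithm keeps a Gaussian belief, draws a point from it, mirrors that point, and displays the two nearest unused objects. Their convergence theorem (Theorem 2 in their paper) states that the belief concentrates at the target almost surely when the database is all of $\mathbb R^d$. In that idealization every query is the intended one and the target is never displayed, so the theorem does not bound the cost of a search.

A rough count suggests what the cost should be. After $m$ answers, the region of uncertainty contains about $nm^{-d/2}$ objects, and at most $2m$ objects have been displayed. These numbers meet at $m\approx n^{2/(d+2)}$. At this same time, however, GaussSearch runs out of objects near its mean. Its queries then differ substantially from the intended ones, and the analysis of the idealized case no longer applies.

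We make three contributions. First, we prove that GaussSearch converges on finite databases, with a rate, throughout this depleted regime. Second, we give an explicit lower bound on the distribution of the cost of any algorithm. Third, we show that GaussSearch attains this bound up to a constant in every dimension, and that the constant tends to one as the dimension grows.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the theorems with proof sketches, and Section 5 concludes. Complete proofs are in the supplementary material.

## 2 Related Work

**Comparison-Based Search.** Karbasi et al. (2012) and Kazemi et al. (2018) bound the cost of search in finite sets when the oracle is noiseless, errs with constant probability, or may abstain. Lim and Auer (2011) obtain logarithmic bounds for other models of comparative feedback. Chumbalov et al. (2024) prove exponential convergence under a scale-free oracle. These results do not cover the probit oracle, whose answers become uninformative at small scales.

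Apart from Chumbalov et al. (2020), the closest work is that of Canal et al. (2019). They use logistic noise, the exact posterior and arbitrary hyperplanes. For a fixed noise level, they reduce the $d$-th root of the posterior covariance determinant below a small $\epsilon$ in $O(d^2\epsilon^{-1}\log(1/\epsilon))$ expected queries, and they give a lower bound of $\Omega(d\log(1/\epsilon))$. Their goal is to estimate a continuous point. To our knowledge, the cost of reaching an object under the probit oracle has not been determined before.

**Sequential Estimation from Binary Answers.** In the idealized one-dimensional case, GaussSearch is a Robbins–Monro (1951) recursion of the kind studied by Joseph (2004) and Chakraborty et al. (2011). Opper (1998) argued that Gaussian moment matching is asymptotically efficient, and Chen and Ryzhov (2020) proved consistency for several such schemes. Kipnis and Duchi (2022) showed that $2/\pi$ is the best efficiency of adaptive one-bit estimation of a Gaussian mean. This factor also enters our constant.

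We borrow the quadratic Lyapunov function and the determinant potential from the analysis of recursive least squares (Lai and Wei, 1982). Our posterior approximations follow the method of local asymptotic normality (Le Cam and Yang, 2000).

## 3 Preliminaries

The database $\mathcal X$ consists of distinct points $x_1,\dots,x_n\in\mathbb R^d$, and the target $t$ is uniform on $[n]$. A query $(i,j)$ defines
$$w=\frac{x_i-x_j}{\|x_i-x_j\|},\qquad a(x)=w^T\Big(x-\frac{x_i+x_j}2\Big).$$
Given the past, the answer $y\in\{\pm1\}$ satisfies
$$\mathbf P(y=1)=\Phi\big(a(x_t)/\sigma_\varepsilon\big),\tag{1}$$
where $\Phi$ and $\phi$ denote the standard normal distribution function and density. The *cost* $T$ is the number of queries up to and including the first one that contains $t$. An algorithm may be randomized, may reuse objects, and may know everything except $t$.

We let a run continue after time $T$, as though the target had not been recognized. We also allow an arbitrary point $\theta$ in place of $x_t$ in (1), and write $\mathbf P_\theta$ for the resulting law.

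**The Algorithm.** After $m$ queries, GaussSearch holds a belief $\mathcal N(\mu_m,\Sigma_m)$ with density $q_m$. Let $\lambda_m$ be the largest eigenvalue of $\Sigma_m$ and $v_m$ a corresponding unit eigenvector. All ties may be broken by any measurable rule. The algorithm samples $z_m\sim q_m$ and sets
$$z_m'=z_m-2v_mv_m^T(z_m-\mu_m).$$
It takes for $i$ the unused object nearest to $z_m$, and for $j$ the unused object other than $i$ nearest to $z'_m$. Write $w_m,a_m,y_m$ for this query and its answer.

The belief is then updated by moment matching. Put $\psi=\phi/\Phi$, $\kappa=-\psi'$ and $P_m=\Sigma_m^{-1}$. In units where $\sigma_\varepsilon=1$, the update is
$$\mu_{m+1}=\mu_m+\alpha_m\Sigma_mw_m,\qquad P_{m+1}=P_m+\tau_mw_mw_m^T,\tag{2}$$
where
$$s_m=w_m^T\Sigma_mw_m,\quad \tilde a=\frac{y_ma_m(\mu_m)}{\sqrt{1+s_m}},\quad \alpha_m=\frac{y_m\psi(\tilde a)}{\sqrt{1+s_m}},\quad \tau_m=\frac{\kappa(\tilde a)}{1+s_m(1-\kappa(\tilde a))}.$$
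In the *dense* case $\mathcal X=\mathbb R^d$, the displayed points are $z_m$ and $z_m'$ themselves.

**Regular Databases.** Let $f$ be a probability density that is continuous and positive on an open set $\Omega\subseteq\mathbb R^d$ and zero elsewhere. Put
$$N=n^{2/(d+2)}.$$
We call a sequence of databases *regular* if there are grids of cubes of side $h=h_n$, with $h\sqrt N\to0$ and $nh^d\to\infty$, such that
$$|\mathcal X\cap Q|=(1+o(1))\,n\int_Qf$$
uniformly over the cubes $Q$ that meet any fixed compact subset of $\Omega$.

Independent samples from $f$ are almost surely regular: take $h=n^{-1/(d+1)}$ and apply the Chernoff bound and the Borel–Cantelli lemma. From now on we fix a regular sequence.

## 4 Search in a Finite Database

### 4.1 Convergence of GaussSearch

**Theorem 1.** *Let $\Omega=\mathbb R^d$, and fix any $\mu_0$ and $\Sigma_0\succ0$. For every compact set $\mathcal K$ and every $L\ge1$, there is a constant $C$ such that the bounds*
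$$\operatorname{Tr}\Sigma_m\le \frac Cm,\qquad \|\mu_m-\theta\|^2\le\frac{C\log^2m}{m}\tag{3}$$
*satisfy*
$$\lim_{m_1\to\infty}\ \liminf_{n\to\infty}\ \inf_{\theta\in\mathcal K}\mathbf P_\theta\big(\text{(3) holds for all }m_1\le m\le LN\big)=1.$$
*In the dense case, (3) holds almost surely for all large $m$.*

*Proof sketch.* Over a fixed initial period, the run behaves as in the dense case and approaches $\theta$. Near $\theta$, the squared Mahalanobis error is almost a supermartingale, whatever the directions of the queries. A positive fraction of the first $N$ queries are nearly the intended ones, and these suffice to shrink $\Sigma_m$. ∎

The last assertion contains the convergence theorem of Chumbalov et al. (2020). By Theorem 3 below, the horizon $LN$ covers the whole search with probability close to one when $L$ is large.

### 4.2 A Lower Bound for All Algorithms

Let $\omega_d$ be the volume of the unit ball and $F_d$ the distribution function of $\chi^2_d$. Define
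$$m_*(x)=A_d\big(nf(x)\sigma_\varepsilon^d\big)^{2/(d+2)},\qquad A_d=\Big[\frac{\omega_d}2\Big(\frac{\pi d^2}2\Big)^{d/2}\Big]^{2/(d+2)}.$$
Stirling's formula gives $A_d=\pi^2e\,d\,(1+O(d^{-1}\log d))$ as $d\to\infty$.

**Theorem 2.** *For every $\Omega$, every sequence of algorithms and every $u>0$,*
$$\limsup_{n\to\infty}\mathbf P\big(T\le u\,m_*(x_t)\big)\le F_d\big(d\,u^{1+2/d}\big).$$

*Proof sketch.* Even if the rough position of the target is revealed, the posterior after $m$ answers is nearly Gaussian, with a precision of trace at most about $2m/(\pi\sigma_\varepsilon^2)$. The displayed objects represent a volume of about $2m/(nf)$. No set of that volume has more posterior mass than an ellipsoid. ∎

### 4.3 Query Complexity of GaussSearch

When $\Omega\neq\mathbb R^d$, we precede the algorithm by a *warm start*. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and fix $x_0$ and $s>0$ such that all points $x_0\pm s\mathbf e_l$ lie in $\Omega$. For each $l$, make $k=\lceil\log n\rceil$ queries with the unused objects nearest to $x_0+s\mathbf e_l$ and $x_0-s\mathbf e_l$. If $k_l$ of the answers are $+1$, start GaussSearch from
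$$\mu=x_0+\sigma_\varepsilon\sum_l\Phi^{-1}\Big(\frac{k_l+1}{k+2}\Big)\mathbf e_l,\qquad \Sigma=\frac{\sigma_\varepsilon^2}{k}I.$$

Our main result is the following.

**Theorem 3.** *For every $\delta\in(0,1)$ there is a constant $K$, depending on $\delta$ alone, with the following property. In every dimension $d$, if $\Omega=\mathbb R^d$, then GaussSearch started from any $\mu_0$ and $\Sigma_0\succ0$ satisfies*
$$\limsup_{n\to\infty}\mathbf P\Big(T>\Big(1+\frac K{\sqrt d}\Big)m_*(x_t)\Big)\le\delta .$$
*With the warm start, the same holds for every $\Omega$.*

*Proof sketch.* As long as the belief gives a fixed mass to regions that still contain unused objects, the normal $w_m$ remains correlated with $v_m$. The correlation does not depend on $d$ or on the shape of the depleted region. Hence the belief keeps shrinking until an ellipsoid that carries almost all of its mass holds only about $2m$ objects. We then show that the belief approximates the true posterior, and that the target is displayed shortly afterwards. ∎

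The two bounds match. For $u=(1+K/\sqrt d)^{-1}$, Chebyshev's inequality bounds the right side of Theorem 2 by $2(K^{-1}+d^{-1/2})^2$. For each fixed $d$, that right side also tends to zero as $K\to\infty$. Enlarging $K(\delta)$ therefore gives the following.

**Corollary.** *With asymptotic probability at least $1-\delta$, any given algorithm needs more than $m_*(x_t)/(1+K/\sqrt d)$ queries. Under the conditions of Theorem 3, GaussSearch thus has the optimal order $n^{2/(d+2)}$ in every dimension, and is optimal up to the factor $(1+K/\sqrt d)^2$.*

## 5 Conclusion

Under the probit oracle, reaching one of $n$ objects takes order $n^{2/(d+2)}$ comparisons. GaussSearch achieves this order, and its leading constant is optimal in the limit of large dimension.

Our bounds on the cost hold in probability for a uniform target, with $n\to\infty$ taken before $d\to\infty$. We do not determine the best constant for fixed $d$, and we give no upper bound on the expected cost. We also leave open whether the warm start is needed on bounded supports.

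## A Supplementary Material

Sections B, C and D prove Theorems 1, 2 and 3. By rescaling, we take $\sigma_\varepsilon=1$. We write $B(x,\rho)$ for a ball and set
$$\gamma=2/\pi,\qquad \Delta_m=\mu_m-\theta,\qquad V_m=\Delta_m^TP_m\Delta_m,\qquad G_m=d(\det P_m)^{1/d}.$$
Note that $d/\lambda_m\le G_m\le\operatorname{Tr}P_m$.

We use some standard facts about $\kappa(a)=\psi(a)(\psi(a)+a)$. It satisfies $0<\kappa<1$ (Sampford, 1953), so $0<\tau_m<1$. It is Lipschitz, since the expansion of Mills' ratio shows that $\kappa'$ vanishes at $\pm\infty$. Also $\kappa(0)=\psi(0)^2=\gamma$.

If $\mathbf P(y=1)=\Phi(a)$, direct computation gives
$$\mathbb E\,y\psi(ya)=0,\qquad \mathbb E\,\psi(ya)^2=\mathbb E\,\kappa(ya)=\mathcal I(a):=\frac{\phi(a)^2}{\Phi(a)\Phi(-a)}\le\gamma.\tag{4}$$
For the last inequality, compare the Gaussian mass of a square with that of its circumscribed disc. This gives $(2\Phi(a)-1)^2\le1-e^{-a^2}$, that is, $\Phi(a)\Phi(-a)\ge e^{-a^2}/4$.

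## B Proof of Theorem 1

We begin with the effect of a single update. Write $b_m=w_m^T\Delta_m$, drop the index $m$, and mark updated quantities by $+$.

**Lemma 1.** *Every update satisfies*
$$G_+-G\ge\frac{\tau\,(w^Tv)^2}{1+\lambda}.\tag{5}$$
*Moreover, there are absolute constants $\varepsilon_0\in(0,1/10]$ and $C$ such that, if $a=a_m(\theta)$ and $|a|,|b|,s\le\varepsilon_0$, then*

1. *$\tau\ge3/5$ and $|\tau-\kappa(ya)|\le C(|b|+s)$;*
2. *$\|P_+\Delta_+-P\Delta-y\psi(ya)w\|\le C(b^2+s)$;*
3. *$\mathbb E\,V_+\le V+Cs$, where the expectation is over the answer.*

*Proof.* We have $\det P_+=(1+\tau s)\det P$ and $\lambda(w^Tv)^2\le s\le\lambda$. Hence
$$G_+-G\ge\frac Gd\log(1+\tau s)\ge\frac Gd\cdot\frac{\tau s}{1+\lambda},$$
and (5) follows from $G\lambda\ge d$.

Since $a_m(\mu_m)=a+b$, Taylor's formula gives item 1, as $\gamma>3/5$. It also gives
$$\alpha=y\psi(ya)-\kappa(ya)b+O(b^2+s).$$
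From (2),
$$P_+\Delta_+-P\Delta=\big(\alpha+\tau(b+\alpha s)\big)w,\qquad V_+-V=2\alpha b+\alpha^2s+\tau(b+\alpha s)^2.$$
The first identity yields item 2. By (4), the second has expectation $-\mathcal I(a)b^2+O(|b|^3+s)$. This yields item 3 for small $\varepsilon_0$. ∎

Call a grid cube *live* if it contains at least two unused objects, and *exhausted* otherwise. The next lemma controls the direction of a query for an arbitrary pattern of exhausted cubes.

**Lemma 2.** *Condition on the past. Let $S$ be the $q_m$-mass of the live cubes, let $\varepsilon=h\sqrt{d/\lambda}$, and let $\xi=v^T(z-\mu)/\sqrt\lambda$. If $z$ and $z'$ lie in live cubes, then $(w^Tv)^2\ge1-\varepsilon^2/\xi^2$. Furthermore,*
$$\mathbb E\,(w^Tv)^2\ge\Lambda(S)-2\varepsilon,\qquad \Lambda(S):=\max\{2S-1,\ S^{5/2}/32\}.$$

*Proof.* Write $z=z_\perp+\sqrt\lambda\,\xi v$ and $z'=z_\perp-\sqrt\lambda\,\xi v$. Here $\xi$ is standard normal and independent of $z_\perp$, so $z'$ also has density $q_m$. Let $A$ be the set of reals $\xi'$ for which $z_\perp+\sqrt\lambda\,\xi'v$ lies in a live cube.

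Suppose that $\xi,\xi'\in A$. Then $\|x_i-z\|\le\sqrt\lambda\,\varepsilon$. The cube corresponding to $\xi'$ contains an unused object other than $i$, so $\|x_j-z'\|\le\sqrt\lambda(|\xi+\xi'|+\varepsilon)$. The point $z-z'=2\sqrt\lambda\,\xi v$ is therefore within $\sqrt\lambda(|\xi+\xi'|+2\varepsilon)$ of the line spanned by $w$. Thus
$$(w^Tv)^2\ge1-\Big(\frac{|\xi+\xi'|+2\varepsilon}{2|\xi|}\Big)^2.\tag{6}$$

Taking $\xi'=-\xi$ proves the first claim. Both points lie in live cubes with probability at least $2S-1$, and $\mathbb E\min(1,\varepsilon^2/\xi^2)\le4\phi(0)\varepsilon\le2\varepsilon$. This gives the bound $2S-1-2\varepsilon$.

For the other bound, we may assume $\varepsilon<S/8$, since it is otherwise trivial. Call $\xi\in A$ *covered* if $A$ contains some $\xi'$ of the same sign with $|\xi'|\le|\xi|-S/4$. Given $z_\perp$, the uncovered points of $A$ lie in two intervals of length $S/4$, so they have probability at most $S/4$. Also $\mathbf P(|\xi|>2/\sqrt S)\le S/4$.

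With probability at least $S/2$, then, $\xi$ is covered and $|\xi|\le2/\sqrt S$. On this event, the fraction in (6) is at most $1-(S/4-2\varepsilon)\sqrt S/4$. Hence $(w^Tv)^2\ge(S/4-2\varepsilon)\sqrt S/4$ there, and the expectation is at least $S^{5/2}/32-\varepsilon$. ∎

For $\eta>0$, consider the following condition at a time $m_0$:
$$\|\Delta_{m_0}\|\le\eta,\qquad G_{m_0}\ge m_0/2,\qquad \|P_{m_0}\|\le2m_0.\tag{7}$$

**Lemma 3.** *Let $\Omega=\mathbb R^d$, let $\mathcal K$ be compact, and let $\eta>0$. For all large $m_0$,*
$$\liminf_{n\to\infty}\inf_{\theta\in\mathcal K}\mathbf P_\theta(\text{(7) holds})\ge1-\eta.$$
*The same bound holds in the dense case.*

*Proof.* Call a run *ideal* if each $w_m$ is a top eigenvector of $\Sigma_m$ and $a_m(\mu_m)=0$. The eigenvector may be selected by any non-anticipating randomized rule. Dense runs are ideal.

*Ideal runs.* Each step replaces the smallest eigenvalue $p$ of $P_m$ by
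$$\Psi(p)=p+\frac{\gamma p}{p+1-\gamma},$$
an increasing function of $p$. The spectrum therefore evolves deterministically. Fix $p_*>\|P_0\|$, let $k_0$ be the first time at which all eigenvalues are at least $p_*$, and put $k_j=k_0+jd$.

By induction, the eigenvalues at time $k_j$ lie in $[\Psi^j(p_*),\Psi^{j+1}(p_*))$, and the next $d$ normals are orthonormal. Indeed, an eigenvalue updated in this block exceeds all those not yet updated, and eigenvectors with distinct eigenvalues are orthogonal. As $\Psi^j(p_*)\sim\gamma j$, we get $G_m/m\to\gamma>1/2$. Also $\|P_m\|\le\|P_0\|+m$.

The step lengths $\beta_m=\lambda_m\sqrt{\gamma/(1+\lambda_m)}$ are deterministic and of exact order $1/m$. The function $H(b)=b(2\Phi(b)-1)$ is even and increasing in $|b|$, and
$$\mathbb E\big[\|\Delta_{m+1}\|^2\mid\text{past},w_m\big]=\|\Delta_m\|^2-2\beta_mH(b_m)+\beta_m^2.\tag{8}$$
Within block $j$, orthogonality gives $b_m=w_m^T\Delta_{k_j}$. So some step of the block has $|b_m|\ge\|\Delta_{k_j}\|/\sqrt d$. Summing (8), we find
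$$\sum_{j\ge1}j^{-1}\,\mathbb E\,H\big(\|\Delta_{k_j}\|/\sqrt d\big)\le C,$$
uniformly over ideal runs and $\theta\in\mathcal K$.

Given $\eta'>0$, choose $j_0$ with $\sum_{m\ge k_{j_0}}\beta_m^2\le\eta'^2$. Since the harmonic series diverges, there is a $j_1$ such that every such run has an index $j\in[j_0,j_1]$ with $\mathbf P(\|\Delta_{k_j}\|>\eta')\le\eta'$. By (8) and Markov's inequality,
$$\mathbf P(\|\Delta_m\|\ge\eta)\le\eta'+2\eta'^2/\eta^2\qquad\text{for all }m\ge k_{j_1}.$$
This is at most $\eta$ if $\eta'$ is small.

*Finite databases.* Fix a large $m_0$, and let $n\to\infty$ along a sequence with $\theta_n\to\theta\in\mathcal K$. We show by induction that the variables $(\mu_m,\Sigma_m,w_m,a_m(\theta_n),y_m)_{m\le m_0}$ are tight.

If $\mu_m$ is tight, so are $z_m$ and $z_m'$. Regularity then gives $x_i-z_m\to0$ and $x_j-z_m'\to0$ in probability. Meanwhile, $\|z_m-z_m'\|=2\sqrt{\lambda_m}|\xi|$ is bounded away from zero in probability. Hence $a_m(\mu_m)\to0$ and $(w_m^Tv_m)^2\to1$ in probability, and $\mu_{m+1}$ is tight.

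Every weak limit is an ideal run. The update and eigenvector equations pass to the limit by continuity. So does (1), when tested against bounded continuous functions of the preceding variables. The portmanteau theorem, applied to the closed event $\{\|\Delta_{m_0}\|\ge\eta\}\cup\{G_{m_0}\le m_0/2\}$, finishes the proof. ∎

Once (7) holds, the run stays close to $\theta$.

**Lemma 4.** *Let $\Omega$ be arbitrary, $\mathcal K\subset\Omega$ compact and $L\ge1$. There are constants $C_1,\eta_0,n_0$ such that the following holds for $\eta\le\eta_0$, for $m_0$ large in terms of $\eta$, for $n\ge n_0$ and for $\theta\in\mathcal K$. Given (7), with conditional probability at least $1-3\eta$, every step $m_0\le m\le LN$ satisfies the smallness hypothesis of Lemma 1 and*
$$\lambda_m\le\frac{C_1}m,\qquad V_m\le R_m:=\eta m_0+\log^2m,\qquad |a_m(\theta)|\le\|\Delta_m\|+\sqrt{C_1}\,m^{-1/4}+o(1).$$
*Here $o(1)$ tends to zero uniformly as $n\to\infty$. In the dense case, the statement holds for all $m\ge m_0$.*

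*Proof.* Decrease $\varepsilon_0$ so that the closed $2\varepsilon_0$-neighborhood of $\mathcal K$ lies in $\Omega$, and let $f_{\min}>0$ be the minimum of $f$ there. For $m\ge m_0$ we have $\|P_m\|\le2m$, so $q_m\le m^{d/2}$.

For large $n$, the exhausted cubes that meet $B(\theta,\varepsilon_0)$ have total volume at most $3m/(nf_{\min})$. Since $N^{1+d/2}=n$, their $q_m$-mass is at most $1/20$ for $m\le M:=\lfloor c_0N\rfloor$, where $c_0\in(0,1)$ is a small constant.

Write $z_m=\mu_m+\Sigma_m^{1/2}\zeta_m$, and stop the process at the first violation of
$$\text{(A) }G_m\ge\tfrac14\min(m,M),\qquad\text{(B) }V_m\le R_m,\qquad\text{(C) }\|\zeta_m\|\le m^{1/4}.$$

Before stopping, (A) gives $G_m\ge c_0m/(8L)$. Therefore $\lambda_m\le\|P_m\|^{d-1}/\det P_m\le C_1/m$, with $C_1$ independent of $\eta$ and $m_0$. By (B) and (C),
$$\|\Delta_m\|^2\le C_1\Big(\eta+\frac{\log^2m}m\Big),\qquad\|z_m-\mu_m\|=\|z'_m-\mu_m\|\le\sqrt{C_1}\,m^{-1/4}.$$
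For small $\eta_0$ and large $m_0$, it follows that $\lambda_m\le\varepsilon_0$ and that $\mu_m,z_m,z'_m\in B(\theta,\varepsilon_0/2)$.

Only $O(N)=o(n)$ objects have been used, so the displayed objects are within $o(1)$ of $z_m$ and $z_m'$. As $|a_m(\theta)|$ is at most the distance from $\theta$ to their midpoint, all the conclusions hold before stopping. It remains to bound the probability of stopping.

*Condition (C)* fails with probability at most $\sum_{m\ge m_0}\mathbf P(\chi_d^2>\sqrt m)$.

*Condition (B).* By item 3 of Lemma 1, the stopped process
$$\frac{V_m}{R_m}+\sum_{k\ge m}\frac{CC_1}{kR_k}$$
is a nonnegative supermartingale. By (7), its initial value is at most $2\eta+O(1/\log m_0)$. The maximal inequality gives the same bound for the probability that (B) fails first.

*Condition (A).* Call a step $m<M$ *clean* if $|\xi|\ge1/10$ and neither $z_m$ nor $z_m'$ lies in an exhausted cube that meets $B(\theta,\varepsilon_0)$. Given the past, a step is clean with probability at least $3/4$.

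Before stopping, Lemma 2 shows that a clean step has $(w_m^Tv_m)^2\ge1-200dh^2N=1-o(1)$. By (5), it increases $G_m$ by at least $1/2$. By the Azuma–Hoeffding inequality, outside an event of probability at most $\sum_{m\ge m_0}e^{-m/8}$, every interval $[m_0,m)$ with $m\le M$ contains at least $\frac34(m-m_0)-\frac m4$ clean steps. Then, for $m\le M$ up to and including the stopping time,
$$G_m\ge\frac{m_0}2+\frac38(m-m_0)-\frac m8\ge\frac m4.$$
Since $G_m$ is nondecreasing, (A) is not the first condition to fail.

The three probabilities sum to at most $3\eta$ for large $m_0$. In the dense case, $w_m=\pm v_m$ at every step, and the argument applies with $M=\infty$. ∎

*Proof of Theorem 1.* By Lemmas 3 and 4, the conclusions of Lemma 4 hold with asymptotic probability at least $1-4\eta$. Once $\log^2m\ge\eta m_0$, they imply (3) with $C=\max(d,2)\,C_1$, because $\|\Delta_m\|^2\le\lambda_mV_m$. This constant does not depend on $\eta$, so we may let $\eta\to0$. The same argument gives the dense case. ∎

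## C Proof of Theorem 2

### C.1 Reduction to a Continuous Target

The *transcript* at time $m$ consists of the first $m$ queries, their answers, and the random choices that produced them. An answer is the sign of a unit-variance Gaussian. By data processing, the chain rule for relative entropy and Pinsker's inequality, the laws of the transcript satisfy
$$d_{\rm TV}(\mathbf P_\theta,\mathbf P_{\theta'})\le\tfrac12\sqrt m\,\|\theta-\theta'\|.\tag{9}$$

Let $U_m(x)$ be the fraction of the objects in the cube of $x$ that appear in the first $m$ queries, with $U_m=0$ on empty cubes. Put $r=N^{-0.46}$. For $c\in\Omega$, let $\mathbf P^c$ be the law under which $\theta\sim\mathcal N(c,r^2I)$ and the answers are generated from $\theta$.

**Lemma 5.** *Fix $u>0$ and write $m(c)=\lfloor u\,m_*(c)\rfloor$.*

1. *If $\limsup_n\mathbb E^cU_{m(c)}(\theta)\le\delta$ for every $c\in\Omega$, then $\limsup_n\mathbf P(T\le u'm_*(x_t))\le\delta$ for all $u'<u$.*
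2. *If $\limsup_n\mathbb E^c[1-U_{m(c)}(\theta)]\le\delta$ for every $c\in\Omega$, then $\limsup_n\mathbf P(T>u'm_*(x_t))\le\delta$ for all $u'>u$.*

*Proof.* Draw $\theta$ uniformly from the cube of $x_t$, and set $c=\theta+rZ$ with an independent standard Gaussian $Z$. By regularity and Scheffé's lemma, the density of $\theta$ tends to $f$ in $L^1$. Outside an event of arbitrarily small probability, $x_t$ and $c$ lie in a fixed compact subset of $\Omega$. There $m(c)=O(N)$, and $m_*(x_t)/m_*(c)\to1$ in probability. It thus suffices to prove that
$$\mathbf P(T\le m(c))=\int\mathbb E^cU_{m(c)}(\theta)\,f(c)\,dc+o(1)$$
and to apply the reverse Fatou lemma.

By (9) and $h\sqrt N\to0$, generating the answers from $\theta$ instead of $x_t$ changes the left side by $o(1)$. After this change, $t$ is uniform among the objects in the cube of $\theta$, given $\theta$, $c$ and the transcript. So the probability equals $\mathbb E\,U_{m(c)}(\theta)$.

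Finally, translation is continuous in $L^1$. The law of $(c,\theta)$ is therefore within $o(1)$ in total variation of the law in which $c\sim f$ and $\theta\sim\mathcal N(c,r^2I)$. ∎

From now on we fix $c\in\Omega$ and work under $\mathbf P^c$. We write $\nu=nf(c)$ and $m_*=m_*(c)$, which is a constant multiple of $N$. The symbols $O_P$ and $o_P$ refer to $n\to\infty$. The exact posterior density of $\theta$ is
$$p_m(x)\propto e^{-\|x-c\|^2/(2r^2)}\prod_{k<m}\Phi(y_ka_k(x)).$$

**Lemma 6.** *Let $g$ be a positive density determined by the transcript at time $m$, and let $\rho=\rho_n>0$. Suppose that, in probability, the $g$-mass of $B(\theta,\rho)$ tends to one and the oscillation of $\log(p_m/g)$ on this ball tends to zero. Then $\mathbb E\|p_m-g\|_1\to0$.*

*Proof.* Integrating $p_m$ over the ball gives $1\ge(1-o_P(1))\,p_m(\theta)/g(\theta)$. Given the transcript, $\theta$ has density $p_m$. Hence $\frac12\mathbb E\|p_m-g\|_1=\mathbb E\,(1-g(\theta)/p_m(\theta))_+\to0$. ∎

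For a precision matrix $P$, put $G=d(\det P)^{1/d}$ and
$$\ell(P,m)=d\,\frac{G}{\gamma m_*}\Big(\frac m{m_*}\Big)^{2/d}.$$
By the definition of $m_*$, the ellipsoid $\{x^TPx\le\ell(P,m)\}$ has volume
$$\omega_d\,\ell(P,m)^{d/2}(\det P)^{-1/2}=2m/\nu.\tag{10}$$
Among functions $0\le U\le1$ with a given integral, $\int Ug$ is maximized by the indicator of a superlevel set of $g$. So, for a Gaussian density $g$ with precision $P$,
$$\int U\le(1+o(1))\frac{2m}\nu\quad\Longrightarrow\quad\int Ug\le F_d(\ell(P,m))+o(1),\tag{11}$$
uniformly in $P$ and $m$.

### C.2 The Posterior of an Arbitrary Algorithm

*Proof of Theorem 2.* Let $m=\lfloor um_*\rfloor$. Let $g$ be the Gaussian density obtained from the second-order Taylor expansion of $\log p_m$ at $c$. Its precision is
$$J=r^{-2}I+\sum_{k<m}\kappa(y_ka_k(c))\,w_kw_k^T.$$

We apply Lemma 6 with $\rho=N^{-0.4}$. Since $\kappa$ is Lipschitz and $\|\theta-c\|=O_P(r)$, the oscillation of $\log(p_m/g)$ on $B(\theta,\rho)$ is $O_P(N\rho^3)=o_P(1)$. Moreover,
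$$\nabla\log g(\theta)=\sum_{k<m}y_k\psi(y_ka_k(\theta))w_k+O_P(r^{-1}+Nr^2)=O_P(\sqrt N),$$
because by (4) the sum is a martingale with second moment at most $\gamma m$.

As $J^{-1}\preceq r^2I$, the mean of $g$ is within $O_P(r^2\sqrt N)=o_P(\rho)$ of $\theta$. Its standard deviations are at most $r=o(\rho)$. Thus Lemma 6 applies.

Replacing $c$ by $\theta$ in the sum defining $J$ changes the trace by $O_P(Nr)$. By (4), the resulting terms $\kappa(y_ka_k(\theta))$ have conditional means at most $\gamma$, and they are bounded. Hence
$$d(\det J)^{1/d}\le\operatorname{Tr}J\le\gamma m+o_P(N),$$
which gives $\ell(J,m)\le d\,u^{1+2/d}+o_P(1)$.

At most $2m$ objects have been displayed, so regularity gives $\int_{B(c,2\rho)}U_m\le(1+o(1))2m/\nu$. This ball has $g$-mass $1-o_P(1)$. By (11),
$$\mathbb E^cU_m(\theta)=\mathbb E^c\int U_m\,g+o(1)\le F_d(d\,u^{1+2/d})+o(1).$$
Lemma 5 and the continuity of $F_d$ complete the proof. ∎

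## D Proof of Theorem 3

We first choose constants that depend only on $\delta$. Let $K_1=2/\sqrt\delta$, and take $K_2>K_1$ so large that
$$\sup_{d\ge1}\,12\,d\,e^{-(K_2-K_1)\sqrt d/2}\le\delta/2.\tag{12}$$
By the central limit theorem,
$$S_0:=\inf_{d\ge1}\big[1-F_d(d\,e^{K_2/\sqrt d})\big]>0.$$
Put $K_3=(e^{K_2}+2)/\Lambda(S_0)$ and
$$u_1=1+\frac{K_3}{\sqrt d},\qquad u_2=\Big(1+\frac1{\sqrt d}\Big)u_1,\qquad m_1=\lfloor u_1m_*\rfloor,\qquad m_2=\lfloor u_2m_*\rfloor.$$
With $K=2K_3+2$, we have $u_2<1+K/\sqrt d$. By Lemma 5, it suffices to prove
$$\limsup_{n\to\infty}\mathbb E^c[1-U_{m_2}(\theta)]\le\delta.\tag{13}$$

### D.1 The Belief Approximates the Posterior

Take for $\mathcal K$ a compact neighborhood of $c$ in $\Omega$, and choose $L$ with $m_2\le LN$. Without the warm start, Lemma 3 provides (7) at a constant time $m_0$.

With the warm start, the queries for coordinate $l$ have $a(\theta)=(\theta-x_0)_l+o(1)$, uniformly on $\mathcal K$. The law of large numbers for bounded martingale differences gives $\Delta_{m_0}=o_P(1)$ at time $m_0=d\lceil\log n\rceil$. Since $P_{m_0}=(m_0/d)I$, condition (7) holds with probability tending to one.

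In both cases, Lemma 4 applies with arbitrarily small $\eta$, and $R_m=O(\log^2N)$. Uniformly for $\sqrt N\le m\le LN$, we therefore have
$$\lambda_m=O_P(1/m),\qquad\|\Delta_m\|=O_P(\log N/\sqrt m),\qquad\tau_m=\gamma+o_P(1).\tag{14}$$

Now sum items 1 and 2 of Lemma 1, using $b_k^2\le C_1R_k/k$ and $s_k\le C_1/k$. The state at time $m_0$ and the earlier steps contribute $O_P(\log n)$. We obtain
$$P_m\Delta_m=\sum_{k<m}y_k\psi(y_ka_k(\theta))\,w_k+O_P(\log^3N),$$
$$P_m=\sum_{k<m}\kappa(y_ka_k(\theta))\,w_kw_k^T+O_P(\sqrt N\log N).$$
The left sides are the gradient and the negative Hessian of $\log q_m$ at $\theta$. The sums are the gradient and the negative Hessian of the log-likelihood at $\theta$.

Let $\rho=N^{-0.48}$. By Taylor's formula, the oscillation of $\log(p_m/q_m)$ on $B(\theta,\rho)$ is
$$O_P\big(\rho\log^3N+\rho^2\sqrt N\log N+N\rho^3+\rho/r\big)=o_P(1),$$
where the last term comes from the prior. For $m\ge m_1$, (14) shows that this ball has $q_m$-mass $1-o_P(1)$.

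Lemma 6 thus gives $\mathbb E\|p_m-q_m\|_1\to0$ along every sequence $m\in[m_1,m_2]$. Under $q_m$, the squared Mahalanobis distance to $\mu_m$ has law $\chi_d^2$. By Chebyshev's inequality,
$$\max_{m_1\le m\le m_2}\mathbf P^c\big(V_m>d+K_1\sqrt d\big)\le\delta/2+o(1).\tag{15}$$

### D.2 The Belief Shrinks Despite Depletion

Let $\ell_m=\ell(P_m,m)$, which is nondecreasing in $m$. We claim that
$$\mathbf P^c\big(\ell_{m_1}\ge d\,e^{K_2/\sqrt d}\big)\to1.\tag{16}$$

For $\sqrt N\le k\le LN$, (14) shows that $B(c,N^{-1/8})$ has $q_k$-mass $1-o_P(1)$, uniformly in $k$. Each exhausted cube that meets this ball contains $(1+o(1))\nu h^d$ used objects, so these cubes have total volume at most $(1+o(1))2k/\nu$. By (11), the live cubes have $q_k$-mass at least $1-F_d(\ell_k)-o_P(1)$.

In Lemma 2 we have $\varepsilon=O(h\sqrt N)=o(1)$, because $1/\lambda_k\le\|P_k\|=O(N)$. The partial sums of $(w_k^Tv_k)^2$ differ from those of their conditional means by $O_P(\sqrt N)$, uniformly, by Doob's inequality. Combining this with (5) and (14), we get, uniformly for $\sqrt N\le m\le m'\le LN$,
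$$G_{m'}-G_m\ge\gamma\sum_{k=m}^{m'-1}\Lambda\big(1-F_d(\ell_k)\big)-o_P(N).\tag{17}$$

*Before time $m_*$.* By (14), $G_k\le\operatorname{Tr}P_k\le\gamma k+o_P(N)$. Hence $\ell_k\le dk/m_*+o_P(1)$ for $k\le m_*$. Using $\Lambda(S)\ge2S-1$ in (17),
$$\frac{G_{\lfloor m_*\rfloor}}{\gamma m_*}\ge1-2\int_0^1\mathbf P(\chi_d^2/d\le x)\,\mathrm dx-o_P(1)\ge1-\sqrt{2/d}-o_P(1).$$
The last step holds because twice the integral equals $\mathbb E|\chi_d^2/d-1|$.

*From $m_*$ to $m_1$.* On the event $\ell_{m_1}<d\,e^{K_2/\sqrt d}$, every summand of (17) with $k<m_1$ is at least $\Lambda(S_0)$. On this event,
$$\frac{\ell_{m_1}}d\ge\frac{G_{m_1}}{\gamma m_*}\ge1+\frac{e^{K_2}+2-\sqrt2}{\sqrt d}-o_P(1).$$
By convexity, $e^{K_2/\sqrt d}\le1+(e^{K_2}-1)/\sqrt d$. The event therefore has vanishing probability, which proves (16).

For $m_1\le k<m_2$, let $\mathcal E_k$ be the event that
$$\|\theta-c\|\le N^{-1/8},\qquad\ell_k\ge d\,e^{K_2/\sqrt d},\qquad V_k\le d+K_1\sqrt d.$$
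By (15) and (16), it has probability at least $1-\delta/2-o(1)$, uniformly in $k$. Stirling's bound gives $\Gamma(d/2+1)\le3\sqrt d\,(d/(2e))^{d/2}$. By (10), on $\mathcal E_k$,
$$q_k(\theta)=\frac\nu{2k}\cdot\frac{(\ell_k/2)^{d/2}e^{-V_k/2}}{\Gamma(d/2+1)}\ge\underline q:=\frac{\nu\,e^{(K_2-K_1)\sqrt d/2}}{6\,m_2\sqrt d}.\tag{18}$$

### D.3 The Target Is Displayed

Choose $h'$ with $h/h'\to0$ and $h'\sqrt N\to0$. Let $B=B(\theta,h')$, with volume $|B|$, and let $W_k$ be the average of $1-U_k$ over $B$. The sequence $W_k$ is nonincreasing.

For $\|x\|\le h'$, the joint law of $\theta+x$ and the transcript is close to that of $\theta$ and the transcript. Indeed, generating the answers from $\theta+x$ costs $O(h'\sqrt N)$ in total variation by (9), and shifting the prior back costs $O(h'/r)$. Both tend to zero. Averaging over $x$ gives
$$\mathbb E^c[1-U_{m_2}(\theta)]=\mathbb E^cW_{m_2}+o(1).\tag{19}$$

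Call step $k$ a *hit* if $z_k$ lies in $B$ and its cube contains an unused object. Each hit uses a new object of $B(\theta,h'+h\sqrt d)$. On the event $\|\theta-c\|\le N^{-1/8}$, regularity therefore bounds the total number of hits by $(1+o(1))\nu|B|$.

Given $\theta$ and the past, the point $z_k$ has density $q_k$. On $\mathcal E_k$, the value $V_k$ is bounded and $\|P_k\|h'^2\to0$, so (18) gives $\inf_Bq_k\ge(1-o(1))\underline q$. On this event, the conditional probability of a hit is at least
$$\int_B(1-U_k)\,q_k\ge(1-o(1))\,\underline q\,|B|\,W_k.$$

Take expectations, use $W_{m_2}\le W_k\le1$, and sum over $m_1\le k<m_2$. This yields
$$(m_2-m_1)\,\underline q\,\big(\mathbb E^cW_{m_2}-\delta/2-o(1)\big)\le(1+o(1))\,\nu.$$
Since $m_2/(m_2-m_1)\to\sqrt d+1\le2\sqrt d$, (18) and (12) give
$$\limsup_{n\to\infty}\mathbb E^cW_{m_2}\le\frac\delta2+12\,d\,e^{-(K_2-K_1)\sqrt d/2}\le\delta.$$
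Together with (19), this proves (13), and hence Theorem 3. ∎
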